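# On the limit law of the likelihood ratio in general order spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression on $n$ equispaced points, we find the null limit law of the log likelihood ratio $L_n$ for testing a polynomial of degree $d$ against $C^{d_0}$ splines of degree $d$ with $m$ free knots. The integers $d,d_0,m$ are fixed but arbitrary. The knots range over the design points, subject only to a spacing of $d+1$ observations. Let $k_0=\lfloor (d+1)/(d-d_0)\rfloor+1$ be the boundary at which Shen, Han and Han found a phase transition in the minimax rate.

For $m<k_0$, $L_n$ grows like $m\log\log n$, and its centered limit is the sum of the $m$ highest points of a Poisson process. For $m\ge k_0$, it grows like $\lfloor m/k_0\rfloor\log n$, so the transition recurs at every multiple of $k_0$. The limit is then a functional of Poisson processes and an independent Brownian motion, and is a randomly shifted Gumbel law when $m<2k_0$.

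We also find the threshold on $c$ at which a penalty of $c\sigma^2\log n$ per knot becomes consistent for the number of knots of a fixed spline. If that spline has at least one knot, the threshold is $1$ for step functions, $2/3$ for continuous linear splines and $3/7$ for $C^2$ cubic splines.

## 1. Introduction

### 1.1 Overview

We observe
$$Y_i=f_0(i/n)+\sigma\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with independent standard normal $\varepsilon_i$ and a fixed $\sigma>0$. Fix a degree $d\ge0$ and a smoothness $d_0\in\{-1,\dots,d-1\}$.

Call $K\subset\{1,\dots,n-1\}$ *admissible* if any two points of $K\cup\{0,n\}$ are at least $d+1$ apart. Let $S_K\subset\mathbb R^n$ consist of the values at $1,\dots,n$ of the $C^{d_0}$ splines of degree $d$ with knots $K$. Pieces are closed on the right, and $d_0=-1$ permits jumps. Put
$$\mathrm{RSS}_m=\min_{|K|\le m}\ \min_{\theta\in S_K}\|Y-\theta\|^2,\qquad L_n=\frac{\mathrm{RSS}_0-\mathrm{RSS}_m}{2\sigma^2},\tag{1.2}$$
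where $K$ runs over admissible sets. Thus $L_n$ is the log likelihood ratio for testing no knot against at most $m$ knots.

The union of the spaces in (1.2) is the class $\Theta(d,d_0,m+1)$ of Shen, Han and Han [SHH20]. They proved that, for fixed $m\ge1$, its minimax risk has order $\log\log n$ when $m<k_0$ and order $\log n$ when $m\ge k_0$, where
$$k_0=\Big\lfloor\frac{d+1}{d-d_0}\Big\rfloor+1 .$$
They recommended choosing the number of pieces by penalizing a sufficiently large multiple of the minimax rate. Rates alone do not tell us whether fitted knots are real. For that one needs to know how much the knots gain by fitting noise, and how large a penalty prevents it.

Our first result gives the limit law of $L_n$ for polynomial $f_0$ and every fixed $(d,d_0,m)$. Write $m=qk_0+r$ with $0\le r<k_0$. With the constants $\alpha,\beta$ of (2.1), it implies
$$L_n=O_P(1)+\begin{cases}m\log\log n+m(\alpha-1)\log\log\log n,&q=0,\\[2pt] q\log n+\{q(\beta-1)+r(\alpha+1)\}\log\log n,&q\ge1.\end{cases}$$
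Here are three familiar cases.

| Model | $k_0$ | $2L_n$ up to $O_P(1)$, for $m\ge k_0$ |
|---|---|---|
| step functions | 2 | $2q\log n+(q+5r)\log\log n$ |
| continuous linear splines | 3 | $2q\log n+(q+4r)\log\log n$ |
| $C^2$ cubic splines | 5 | $2q\log n+(3q+4r)\log\log n$ |

The transition of [SHH20] is therefore the first step of a staircase. Each full group of $k_0$ knots forms a narrow bump, which we call a *core*, and raises the leading term by $\log n$. The $r$ remaining knots become *satellites* of the cores, at distances that are different random powers of $n$.

The null distribution of the likelihood ratio in segmented regression has been studied since Hinkley [Hin69] and Feder [Fed75]. The closest results are of three kinds.

- For one knot there are Gumbel limits of Darling–Erdős type [DE56]. They cover a change in mean [YD86], gradual changes [Jar98, HS00] and a break in a polynomial regression [AHHK08].
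- For several breaks, Bai and Perron [BP98] obtain a limit by requiring every piece to contain a fixed fraction of the data. The statistic is then bounded in probability.
- For a single raised interval on a known baseline, the limit is Gumbel with leading term $\log n$ [SV95, Kab11].

We know of no earlier limit law for the untrimmed statistic (1.2) with $m\ge2$, even for step functions.

Our second result concerns a penalty of $c\sigma^2\log n$ per knot. Consistency of such criteria goes back to Yao [Yao88] for step functions. For continuous linear splines the customary value is $c=2$ [FML19], and sufficient conditions for consistency appear in [KYF09, ZEF22]. We determine the threshold on $c$ for every $(d,d_0)$ and every fixed true spline, with no upper bound on the number of fitted knots. For quadratic and cubic splines of maximal smoothness, the threshold is larger than the null law suggests, because a true knot can serve as one of the knots of a core.

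The main difficulty is that a core and its satellites share one location. Their contributions cannot be maximized separately, and each satellite takes a positive fraction of the leading term. A first moment calculation gives the wrong constant, because large contributions at coarse scales do not occur in a typical sample. We remove them by a truncation familiar from the generalized random energy model [BK04]. The ballot theorem of Takács [Tak67] then gives the constant in closed form.

Sections 2 and 3 state the main results. Section 4 gives the tail asymptotics on which they rest. Sections 5 and 6 contain the main proofs, and the appendices contain the remaining ones.

### 1.2 Notation

We write $\ell=\log n$ and $\varphi_a(y)=y^{a-1}e^{-y}/\Gamma(a)$. The noise is extended to independent standard normal variables indexed by $\mathbb Z$. For a finite-dimensional space $V$ of finitely supported sequences, $P_V$ is the orthogonal projection and
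$$Q(V)=\tfrac12\|P_V\varepsilon\|^2 .$$
When $f_0$ is a polynomial of degree at most $d$, $L_n=\max_KQ(S_K)-Q(S_\emptyset)$. For large $n$ the maximum may be taken over $|K|=m$.

The *dyadic order* of $h\ge1$ is $\lfloor\log_2h\rfloor$. Constants $C$ may change from line to line and may depend on the fixed parameters. "With high probability" means with probability tending to one, and $\Rightarrow$ denotes convergence in distribution.

## 2. The likelihood ratio for general-order splines

Let $\mu=d-d_0$ be the multiplicity of a knot. Put $\nu=1$ if $d_0\ge0$ and $\nu=2$ if $d_0=-1$. Define
$$D_0=k_0\mu-d-1,\qquad \alpha=\frac{\mu+\nu}2,\qquad \beta=\frac{D_0+\nu(k_0-1)}2 .\tag{2.1}$$
All three numbers are at least $1$. Also let
$$\kappa=\frac{(d+1)^2}{2}\quad(d_0=-1),\qquad \kappa=\frac{\mu(d+d_0+2)}{2\pi\sqrt{(2d_0+1)(2d_0+3)}}\quad(d_0\ge0).$$

**Theorem 2.1.** *In model (1.1), let $f_0$ be a polynomial of degree at most $d$, and fix $1\le m<k_0$. Then*
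$$L_n-m\Big\{\log\log n+(\alpha-1)\log\log\log n+\log\frac{2\kappa}{\Gamma(\alpha)}\Big\}\Rightarrow\xi_1+\dots+\xi_m,$$
*where $\xi_1>\xi_2>\cdots$ are the points of a Poisson process on $\mathbb R$ with intensity $e^{-\xi}d\xi$.*

Above the boundary the limit has two ingredients. First, let $W$ be a standard Brownian motion. For distinct $x_1,\dots,x_q\in(0,1)$, set
$$X(x_1,\dots,x_q)=\frac12\sum_e\Big(\int_0^1e\,dW\Big)^2 .$$
Here $e$ runs over an orthonormal basis of the piecewise polynomials of degree at most $d$ that may jump at $x_1,\dots,x_q$ and are orthogonal to all polynomials of degree at most $d$.

Second, let $\Pi_0,\dots,\Pi_r$ be Poisson processes on $(0,1)\times\mathbb R$, independent of one another and of $W$. The intensity of $\Pi_j$ is $c_je^{-\xi}\,dx\,d\xi$, where
$$c_j=\mathcal H\,\frac{(2\kappa)^j\,\Gamma(\beta+1)}{j!\,\Gamma(\beta+j\alpha+1)}\tag{2.2}$$
and $\mathcal H=\mathcal H(d,d_0)\in(0,\infty)$ is the integral (4.2) below.

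**Theorem 2.2.** *In model (1.1), let $f_0$ be a polynomial of degree at most $d$. Fix $m=qk_0+r$ with $q\ge1$ and $0\le r<k_0$, and put*
$$\Lambda_n=q\log n+\{q(\beta-1)+r(\alpha+1)\}\log\log n .$$
*Then*
$$L_n-\Lambda_n\Rightarrow\sup\big\{\xi_1+\dots+\xi_q+X(x_1,\dots,x_q)\big\}.\tag{2.3}$$
*The supremum runs over distinct points $(x_a,\xi_a)\in\Pi_{j_a}$ with $j_1+\dots+j_q=r$, and it is almost surely finite.*

**Remark 2.3.** For $q=1$, conditioning on $W$ gives
$$\mathbb P(L_n-\Lambda_n\le t)\to\mathbb E\exp\Big\{-c_re^{-t}\int_0^1e^{X(x)}dx\Big\}.$$
The random shift $\log\int e^X$ has the form of the exponential statistic of Andrews and Ploberger [AP94] for one break, without trimming. For step functions, $X(x)=\mathbb B(x)^2/\{2x(1-x)\}$ with $\mathbb B$ a Brownian bridge.

**Remark 2.4.** Under a polynomial truth, the squared error of the least squares estimator over $\Theta(d,d_0,m+1)$ is $2\sigma^2L_n+O_P(1)$. Its expectation is $\sigma^2$ times the complexity width studied in [SHH20, Section 5]. The theorems thus determine this error up to a term bounded in probability.

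They also apply when $\sigma$ is unknown, since $\frac n2\log(\mathrm{RSS}_0/\mathrm{RSS}_m)=L_n+o_P(1)$. We make no claim about the speed of convergence.

## 3. The minimal penalty for selecting knots

Let $f_0$ now be a $C^{d_0}$ spline of degree $d$ that does not depend on $n$, with exactly $m_0\ge0$ knots $x_1,\dots,x_{m_0}\in(0,1)$. Let $\rho_a$ be the order of the lowest derivative that jumps at $x_a$. Put $\rho=\max_a\rho_a$, with $\rho=0$ when $m_0=0$. For a fixed $c>0$, choose any
$$\widehat m\in\operatorname*{arg\,min}_{m\ge0}\big\{\mathrm{RSS}_m+c\,\sigma^2m\log n\big\}.$$

**Theorem 3.1.** *In model (1.1) with this $f_0$, let*
$$c_*=\max\Big\{\frac2{k_0},\ \frac{4\rho}{(2\rho+1)(k_0-1)}\Big\}.$$
*If $c>c_*$, then $\mathbb P(\widehat m=m_0)\to1$. If $c<c_*$, then $\mathbb P(\widehat m>m_0)\to1$.*

**Remark 3.2.** The first term is the gain per knot from a new core placed anywhere. The second comes from adding $k_0-1$ knots to a true knot. The resulting core can move over $n^{2\rho/(2\rho+1)}$ positions at bounded cost.

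For $d_0=d-1\ge0$ and $m_0\ge1$, the threshold is $4d/\{(d+1)(2d+1)\}$. In every case $c_*<2$, so the customary penalty is consistent for all degrees and all levels of smoothness.

## 4. Tail asymptotics for cores and satellites

Fix $A\ge4$, to be chosen in Section 5.4, and set
$$w=\lceil\ell^A\rceil,\qquad b=w^2,\qquad T=\lfloor\sqrt\ell\rfloor .$$
Note that $n^{1/T}$ eventually exceeds every fixed power of $\ell$. Sets of integer knots always have spacing at least $d+1$.

Let $B_K$ be the space of sampled splines with knots $K$ that vanish outside $(\min K,\max K]$. Its dimension is $(|K|\mu-d-1)_+$. This first becomes positive at $|K|=k_0$, where it equals $D_0$. The *core score* of the block $(\tau,\tau+b]$ is
$$G_\tau=\max\{Q(B_K):K\subset(\tau,\tau+b],\ |K|=k_0,\ \operatorname{diam}K\le w\}.$$

Let $U_{\tau,t}$ be spanned by the powers $(x-t)^l$, $d_0<l\le d$, restricted to $(\tau\wedge t,\tau\vee t]$. For a sign $\pm$ and $2\le i\le T-1$, the *slot* $\iota=(\pm,i)$ at $\tau$ is the set of integers $t$ with
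$$w\,n^{(i-1)/T}\le\pm(t-\tau)\le n^{i/T}.$$
The *satellite score* $G_{\tau,\iota}$ is $\max_{t\in\iota}Q(U_{\tau,t})$, computed after setting the noise on $(\tau-n^{(i-1)/T},\tau+n^{(i-1)/T}]$ to zero. For a given $\tau$, the core score and the satellite scores use disjoint coordinates, so they are independent.

We next define $\mathcal H$, a constant of the type introduced by Pickands [Pic69]. For real $s_1<\dots<s_{k_0}$, let $\mathcal B_s\subset L^2(\mathbb R)$ be the compactly supported splines with these knots. Write $[f]_i$ for the jump of $f^{(d_0+1)}$ at $s_i$.

If $d_0\ge0$, raising the multiplicity of $s_i$ by one adds one dimension to $\mathcal B_s$. Let $\psi_i$ be the element of the larger space that is orthogonal to $\mathcal B_s$ and whose derivative of order $d_0$ jumps by $1$ at $s_i$. With independent two-sided Brownian motions $W_i$, put
$$\zeta_f(z)=\sum_i[f]_iW_i(z_i)\quad(d_0=-1),\qquad \zeta_f(z)=\sum_iz_i[f]_i\int\psi_i\,dW_0\quad(d_0\ge0),$$
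and
$$\pi_\eta(f)=\mathbb P\big(\zeta_f(z)<\tfrac12\operatorname{Var}\zeta_f(z)\text{ for all nonzero }z\in\eta\mathbb Z^{k_0}\big).\tag{4.1}$$
With $f_s$ uniform on the unit sphere of $\mathcal B_s$, define
$$\mathcal H=\frac{2^{\nu(k_0-1)/2}}{\Gamma(D_0/2)}\int_{0=s_1<s_2<\dots<s_{k_0}}\mathbb E\,\pi_1(f_s)\,ds_2\cdots ds_{k_0}.\tag{4.2}$$

**Proposition 4.1.** *We have $0<\mathcal H<\infty$. The following statements hold uniformly in the slot and in the stated range of $y$.*

1. *For $0\le y\le2\ell$,*
$$\mathbb P(G_\tau\ge y)\le Cb(1+y)^{\beta-1}e^{-y},\qquad \mathbb P(G_{\tau,\iota}\ge y)\le C\frac\ell T(1+y)^{\alpha-1}e^{-y}.$$
2. *For fixed $\eta>0$ and $\eta\ell\le y\le2\ell$, $\ \mathbb P(G_\tau>y)\sim b\,\mathcal H\,\Gamma(\beta)\varphi_\beta(y)$.*
3. *For $\frac34\log\ell\le y\le2\ell$, $\ \mathbb P(G_{\tau,\iota}>y)\sim\kappa(\ell/T)\varphi_\alpha(y)$.*

The proof is in Appendix B. For $d=0$, the last two parts are forms of the classical estimates behind [SV95] and [DE56].

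## 5. Proofs of Theorems 2.1 and 2.2

### 5.1 Proof outline

Take step functions as an example. Two nearby knots isolate a short interval, and the best of about $n$ such intervals scores about $\log n$. The same knots also allow different means on the two sides of the interval. This adds a bounded score that varies slowly with the location, and it becomes the field $X$.

A third knot at distance $n^{1-z}$ creates a second interval adjacent to the first. At that scale there are about $n^z$ distinct locations, so the second interval scores at most about $z\log n$. If it scores $v\log n$ with $v<z$, then about $n^{1-v}$ positions remain available for the short interval. Every such $v$ gives the same total $\log n$. Summing over $v$ and $z$ produces the extra $\log\log n$ terms, and the restriction $v<z$ changes the constant.

In general, a coarse count shows that the best knot set contains $q$ cores. A finer count shows that the other knots lie in distinct slots around them. We then prove a Poisson limit for these clusters and combine it with the slowly varying field.

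### 5.2 Groundwork

A *break* is a point at which no continuity is imposed. A *spline space* is specified by finitely many integer knots and breaks, at mutual distances at least $d+1$. It consists of the sampled splines that vanish before the first and after the last of these points. Thus $S_K$ has breaks at $0$ and $n$, $B_K$ has none, and $U_{\tau,t}$ has a break at $\tau$ and a knot at $t$.

List each knot $\mu$ times and each break $d+1$ times. Every $d+2$ consecutive entries define a B-spline $N_i$ with $0\le N_i\le1$, and these form a basis. Write $|N_i|$ for the length of the support.

We write $Z\simeq Z'$ if $|Z-Z'|=O(1/\ell)$ outside an event of probability $O(n^{-10})$, simultaneously over the $n^{O(1)}$ configurations under discussion. By a union bound, this holds whenever $Z-Z'$ is a Gaussian quadratic form of bounded rank and operator norm $O(\ell^{-2})$. In particular, $Q(\sum V_i)\simeq\sum Q(V_i)$ for boundedly many spaces of bounded dimension with $\|P_{V_i}P_{V_j}\|=O(w^{-1/2})$ for $i\ne j$.

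The next four lemmas are proved in Appendix A.

**Lemma 5.1.** *Let $V$ be a spline space. The constants in the first two parts depend only on $d$.*

1. *We have $\|\sum a_iN_i\|^2\asymp\sum a_i^2|N_i|$. Hence, if all B-splines meeting $I\subset\mathbb Z$ have $|N_i|\ge h$, then $\|v1_I\|^2\le C(|I|/h)\|v\|^2$ for $v\in V$.*
2. *Let $V'$ arise by moving each knot or break $t_i$ by $\delta_i$, preserving their order. Suppose every B-spline involving $t_i$ has support length at least $h_i$, and let $g_i$ be the distance from $t_i$ to the nearest other knot or break. Then*
$$\|P_V-P_{V'}\|^2\le C\max_i\frac{\delta_i}{h_i}\Big(1\wedge\frac{\delta_i}{g_i}\Big).$$
*The factor in parentheses is omitted at points of multiplicity $d+1$.*
3. *Suppose $V$ has bounded dimension and a set $K'$ of at least $k_0$ of its knots lies within $R$ of an integer $\tau$. Suppose all other knots and breaks are at least $wR$ from $\tau$. If $V'$ is obtained by replacing $K'$ with a break at $\tau$, then $Q(V)\simeq Q(B_{K'})+Q(V')$.*

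A *cell at level $u$* is a family of $D$-dimensional spaces $V_t$, indexed by a subset of a box of bounded dimension with sides $\delta_i$, such that
$$\|P_{V_t}-P_{V_{t'}}\|\le Cu^{-1}\max_i\big(|t_i-t_i'|/\delta_i\big)^{1/2}.$$

**Lemma 5.2.** *For a cell at level $u\ge1$,*
$$\mathbb P\big(\max_tQ(V_t)>u^2/2\big)\le Cu^{D-2}e^{-u^2/2}.\tag{5.1}$$
*Consider also a family of spline spaces in $[0,n]$ with fewer than $k_0$ knots, boundedly many fixed breaks and $p$ movable breaks. Suppose each movable break is at least $h$ from every other knot and break. Suppose the vector of dyadic orders of the distances from the knots to their nearest breaks takes at most $M$ values. Then, for $y\ge0$,*
$$\mathbb P(\max Q>y)\le CM(n/h)^p(1+y)^Ce^{-y}.\tag{5.2}$$

A *run* of $K$ is a set of $k_0$ consecutive knots. Order the runs by diameter, breaking ties from left to right. In this order, *select* each run that is disjoint from those already selected.

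If a selected run has diameter in $[H,2H)$, with $H$ a power of two, its *label* is the dyadic interval of length $H$ containing its first knot. There are $O(n/H)$ possible labels of length at least $H$.

**Lemma 5.3.** *There is $C=C(d)$ such that the following holds for large $n$ and every $m\ge0$. If a family of admissible $m$-point sets has at most $M$ sequences of labels, then*
$$\mathbb P\big(\max_KQ(S_K)>\log M+C(m+1)\log\ell\big)\le\ell^{-m-1}.$$

For a set of $k_0+j$ knots with $0\le j<k_0$, call the first run in the above order its *core*.

**Lemma 5.4.** *Let $u\ge2$, and let $H\le b'$ with $H$ a power of two. Consider the sets $K$ of $k_0+j$ knots whose core has diameter in $[H,2H)$ and starts in a given interval of length $b'$. Prescribe the dyadic orders of $h_i=H\vee\operatorname{dist}(t_i,\mathrm{core})$ for $t_i\in K$. The corresponding spaces $B_K$ can be divided into at most*
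$$C\,\frac{b'}H\,(H\wedge u^\nu)^{k_0}\,u^{\nu j}\,\log^{k_0}(2+H/u^\nu)\,\log^ju$$
*cells at level $u$.*

### 5.3 Key estimates

Let $\tau\in b\mathbb Z$ and $0\le j\le r$. A *$j$-cluster at $\tau$* is a set of $k_0+j$ knots, of diameter at most $n/w^3$, whose core has diameter at most $w$ and starts in $(\tau,\tau+b]$. It is *generic* if the whole core lies in that block and the other knots lie in distinct slots at $\tau$.

For a set $I$ of slots, put
$$Z_{\tau,I}=G_\tau+\sum_{\iota\in I}G_{\tau,\iota},\qquad a_j=\ell+\{\beta-1+j(\alpha+1)\}\log\ell .$$
The spline space with a break at $\tau$ and knots $t_1,\dots,t_j$ is $\sum_iU_{\tau,t_i}$. So parts 1 and 3 of Lemma 5.1 give
$$\max\{Q(B_K):K\text{ a generic $j$-cluster at }\tau\}\simeq\max_{|I|=j}Z_{\tau,I}.\tag{5.3}$$

**Lemma 5.5.** *Uniformly for $|x|\le\ell/3$,*
$$\sum_{|I|=j}\mathbb P(Z_{\tau,I}>a_j+x)\le C\frac bne^{-x},\tag{5.4}$$
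$$\mathbb P\big(Q(B_K)>a_j+x\text{ for some nongeneric $j$-cluster at }\tau\big)\le C\ell^{-1/3}\frac bne^{-x}.\tag{5.5}$$

*Proof.* Put $y=a_j+x=u^2/2$. The event $Z_{\tau,I}>y$ is covered by $O(\ell^j)$ events that impose nonnegative integer lower bounds, with sum $y-O(1)$, on its $j+1$ summands. By Proposition 4.1, each has probability at most $Cb\ell^{\beta-1}(\ell^\alpha/T)^je^{-y}$. There are $O(T^j)$ sets $I$, which proves (5.4).

For (5.5), fix $H$ and the dyadic orders in Lemma 5.4. Since $\dim B_K=D_0+j\mu$, that lemma and (5.1) bound the probability for this class by
$$b'\ell^{\beta-1+j\alpha}(\log\ell)^Ce^{-y}.$$
There are $O(\log\ell)$ values of $H$, and $O(\ell)$ orders for each knot outside the core. A nongeneric cluster has one of three restrictions:

- A knot outside the core lies in no slot. Its order then has $O(\sqrt\ell\log\ell)$ possible values.
- Two knots share a slot. Given the order of one, the other has $O(\sqrt\ell)$ possible values.
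- The core leaves the block. We may then take $b'=w$ in place of $b$.

Each restriction saves a factor $\ell^{-1/2}$ up to powers of $\log\ell$. ∎

**Proposition 5.6.** *For $0\le j\le r$, let $\Pi_{n,j}$ consist of the points $(\tau/n,Z_{\tau,I}-a_j)$ with $\tau\in b\mathbb Z\cap(0,n)$ and $|I|=j$. Then $(\Pi_{n,0},\dots,\Pi_{n,r})\Rightarrow(\Pi_0,\dots,\Pi_r)$.*

*Proof.* Treat $j$ as a mark. It suffices to show that the number of points in any finite union $\mathcal A$ of bounded marked rectangles has the correct Poisson limit.

*Step 1: truncation.* Give the slot $\iota=(\pm,i)$ the depth $z_\iota=1-i/T$, and put
$$\Phi_{\tau,I}(z)=\ell^{-1}\sum_{\iota\in I:\,z_\iota\le z}G_{\tau,\iota}.$$
Knots in slots of depth at most $z$ are at least $n^{1-z-1/T}$ from $\tau$. Apply (5.2) with $\tau$ as the one movable break, and use $\ell/T\gg\log\ell$. With high probability,
$$\Phi_{\tau,I}(z_\iota)\le z_\iota+2/T\qquad\text{for all }\tau,\ |I|\le r,\ \iota\in I.\tag{5.6}$$

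Fix $\eta>0$. Let $E_{\tau,I}$ be the event that the point indexed by $(\tau,I)$ lies in $\mathcal A$, all its summands are at least $\eta\ell$, and
$$\Phi_{\tau,I}(z_\iota)\le z_\iota-\eta\qquad\text{for all }\iota\in I.\tag{5.7}$$

*Step 2: the mean.* Proposition 4.1 gives the asymptotic probability that a summand lies in an interval of fixed length above $\eta\ell$. Partition the range of the summands into cubes, let $n\to\infty$, and then shrink the cubes. This shows that the mean can be computed with the densities
$$b\mathcal H\Gamma(\beta)\varphi_\beta\qquad\text{and}\qquad\kappa(\ell/T)\varphi_\alpha .$$

Under the product of the gamma densities, the sum has density $\varphi_{\beta+j\alpha}$. The proportions $(\omega_0,\dots,\omega_j)$ are independent of the sum and have the Dirichlet$(\beta,\alpha,\dots,\alpha)$ law. There are $(1+o(1))(2T)^j/j!$ sets $I$. The depths of a uniformly chosen set, in random order, converge to independent uniform variables $z_1,\dots,z_j$ on $[0,1]$. Finally,
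$$n\ell^j\varphi_{\beta+j\alpha}(a_j+\xi)\to e^{-\xi}/\Gamma(\beta+j\alpha).$$

Let $n\to\infty$ and then $\eta\to0$. The mean measure of the retained points with mark $j$ tends to $e^{-\xi}dx\,d\xi$ times
$$\mathcal H\frac{(2\kappa)^j\Gamma(\beta)}{j!\,\Gamma(\beta+j\alpha)}\ \mathbb P\Big(\sum_{i=1}^j\omega_i1_{z_i\le z}\le z\text{ for all }z\in[0,1]\Big).$$
For fixed nonnegative weights with sum at most one, the ballot theorem [Tak67] says that this probability is $1-\sum_{i\ge1}\omega_i$. Its mean is $\mathbb E\omega_0=\beta/(\beta+j\alpha)$, so the constant is $c_j$.

Few points are discarded. By part 1 of Proposition 4.1, the expected number of points in $\mathcal A$ with a summand below $\eta\ell$ is $O(\eta)+o(1)$. By the calculation just made, the same bound holds for points that satisfy (5.6) but violate (5.7).

*Step 3: pairs.* Call $(\tau,I)$ and $(\tau',I')$ neighbors if $\Delta=|\tau-\tau'|\le3n^{1-1/T}$. Each $E_{\tau,I}$ is independent of the collection of its non-neighbors.

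The Chen–Stein bound [AGG89] then applies. It bounds the total variation distance from the count to the Poisson law of the same mean by twice the total of two sums over neighbors. These are the sum of $\mathbb P(E_{\tau,I})\mathbb P(E_{\tau',I'})$ and, for distinct indices, the sum of $\mathbb P(E_{\tau,I}\cap E_{\tau',I'})$. The first is $O(n^{-1/T})$ by (5.4). We show that the second vanishes.

If $\tau=\tau'$ and $I\ne I'$, we may assume that some slot belongs to $I'\setminus I$. Its score is independent of $E_{\tau,I}$ and must be at least $\eta\ell$. Such pairs contribute at most $\ell^Cn^{-\eta}$ in total.

If $\tau\ne\tau'$, call the slot $(\pm,i)$ *short* when $n^{i/T}\le\Delta/w$. If all slots in $I$ and $I'$ are short, the two events are independent and the first sum accounts for them.

Otherwise, assume by symmetry that $I'$ has a slot that is not short. By (5.7), such slots have total score at most $\log(nw/\Delta)-\eta\ell$. The core and the short slots at $\tau'$ must therefore score at least $\log\Delta+\eta\ell-O(\log\ell)$.

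Their spaces are supported within $R=b\vee(\Delta/w)$ of $\tau'$ and are orthogonal to the core at $\tau$. Any satellite space at $\tau$ that meets this region has length at least $wR/2$. By Lemma 5.1, the sum of their scores and those in $Z_{\tau,I}$ is, in the sense of $\simeq$, the score of the sum of the spaces.

Rounding each satellite distance to relative precision $\ell^{-4}$ leaves at most $\ell^C$ such sums, each of bounded dimension. A union bound gives
$$\mathbb P(E_{\tau,I}\cap E_{\tau',I'})\le\ell^Cn^{-1-\eta}\Delta^{-1}.$$
The total over all these pairs is at most $\ell^Cn^{-\eta}$. Thus the retained count is asymptotically Poisson, and letting $\eta\to0$ finishes the proof. ∎

### 5.4 Main proof

*Proof of Theorem 2.1.* Use the positive slots at $0$ and the negative slots at $n$. Consider first the sets $K$ whose knots do not lie in distinct slots. As in Lemma 5.5, they have at most $\ell^{m-1/2}(\log\ell)^C$ vectors of dyadic orders. By (5.2), with high probability all their scores are below $(m-\frac14)\log\ell$.

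For any other $K$, we have $S_K=S_\emptyset+\sum_{t\in K}U_{e(t),t}$, where $e(t)$ is the nearer endpoint. Part 1 of Lemma 5.1 gives
$$Q(S_K)-Q(S_\emptyset)\simeq\sum_{t\in K}Q(U_{e(t),t}).$$
The maximum over these sets is therefore, up to $o_P(1)$, the sum of the $m$ largest of $2(T-2)$ independent satellite scores.

Put $y=\log\ell+(\alpha-1)\log\log\ell+\log\{2\kappa/\Gamma(\alpha)\}+\xi$. By Proposition 4.1, the probabilities that these scores exceed $y$ tend uniformly to zero, and their sum is asymptotic to $2\kappa\ell\varphi_\alpha(y)\to e^{-\xi}$. The centered scores thus converge to the stated Poisson process. ∎

*Proof of Theorem 2.2.*

*Step 1: there are $q$ cores.* Call $K$ *regular* if it has $q$ selected runs, each of diameter at most $w$, at distances at least $n/w$ from one another and from $0$ and $n$. The other sets have $O(n^q/w)$ sequences of labels. Choose $A$ large. By Lemma 5.3, with high probability all their scores are below $q\ell-\log\ell\le\Lambda_n-\log\ell$.

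*Step 2: separation of scales.* Let $K$ be regular. Let $\boldsymbol\tau=(\tau_1,\dots,\tau_q)$ list the left ends of the blocks in which its selected runs start. Only $r$ knots lie outside these runs. So for one of the $r+1$ values
$$R=n/w^{2i+1},\qquad1\le i\le r+1,$$
no knot has distance from $\{\tau_1,\dots,\tau_q\}$ in $(R/w,Rw)$.

The knots within $R/w$ of $\tau_a$ form a $j_a$-cluster $K_a$ at $\tau_a$, whose core is the selected run. Let $F$ be the set of the remaining $j_0$ knots, so that $j_0+\dots+j_q=r$. Let $S_{\boldsymbol\tau,F}$ be the spline space with knots $F$ and breaks $0,\tau_1,\dots,\tau_q,n$. Applying part 3 of Lemma 5.1 $q$ times gives
$$Q(S_K)\simeq Q(S_{\boldsymbol\tau,F})+\sum_{a=1}^qQ(B_{K_a}).\tag{5.8}$$

For each fixed $R$, we can make the first term independent of the others. Partition $\{1,\dots,n\}$ into singletons within $2Rw$ of the endpoints and intervals of length between $R$ and $2R$ elsewhere. Let $P$ project onto the vectors that are constant on each part.

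Every B-spline of $S_{\boldsymbol\tau,F}$ involves a break, because $j_0<k_0$. It therefore lies in the region of singletons or has support length at least $Rw$. Its total variation is at most $2$, so $\|(I-P)v\|^2\le C\|v\|^2/w$ on $S_{\boldsymbol\tau,F}$. On each $B_{K_a}$, Cauchy–Schwarz gives $\|Pv\|^2\le C\|v\|^2/w$.

With an independent copy $\tilde\varepsilon$ of the noise, define
$$\varepsilon'=P\varepsilon+(I-P)\tilde\varepsilon,\qquad\varepsilon''=P\tilde\varepsilon+(I-P)\varepsilon .$$
These are independent standard Gaussian vectors. Up to $\simeq$, we may compute $Q(S_{\boldsymbol\tau,F})$ and $Q(S_\emptyset)$ from $\varepsilon'$, and all cluster scores from $\varepsilon''$. We do so from now on.

*Step 3: the remaining knots are satellites.* Fix $R$ and $j_0,\dots,j_q$. Let $\xi_a(\tau)$ be the largest score of a $j_a$-cluster at $\tau$, minus $a_{j_a}$. Let $M(\boldsymbol\tau)$ be the maximum of $Q(S_{\boldsymbol\tau,F})$ over the allowed sets $F$. By (5.2),
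$$\mathbb P(M(\boldsymbol\tau)>y)\le C\ell^{j_0}(1+y)^Ce^{-y}.$$
Using (5.2) again, now with movable breaks, we get $\max_{\boldsymbol\tau}M(\boldsymbol\tau)\le C\log\ell$ with high probability. By (5.3) and Lemma 5.5, we may also assume that every $\xi_a(\tau)$ is at most $\log\ell$.

If the right side of (5.8) exceeds $\Lambda_n-\frac14\log\ell$, then
$$M(\boldsymbol\tau)+\sum_a\xi_a(\tau_a)\ge\{j_0(\alpha+1)-\tfrac14\}\log\ell .$$
For a given $\boldsymbol\tau$, these $q+1$ variables are independent. On the events just described, each is $O(\log\ell)$ in absolute value. Sum the tail bounds over their integer parts and over the $O((n/b)^q)$ choices of $\boldsymbol\tau$. The result is at most
$$(\log\ell)^C\ell^{1/4-j_0\alpha}.$$
This tends to zero if $j_0\ge1$. If $j_0=0$ and one cluster is required to be nongeneric, (5.5) supplies a further factor $\ell^{-1/3}$, and the bound again tends to zero.

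*Step 4: the limit.* The sets that remain are unions of $q$ generic clusters, and for all of them we may take $R=n/w^3$. Conversely, any such union at well separated blocks is admissible and satisfies (5.8).

Let $\operatorname{gap}(x)$ be the least distance between two of $0,x_1,\dots,x_q,1$, and put
$$X_n(\boldsymbol\tau/n)=Q(S_{\boldsymbol\tau,\emptyset})-Q(S_\emptyset).$$
Define $M_n(\delta)$ as the maximum of $\sum_a\xi_a+X_n(x)$ over points $(x_a,\xi_a)\in\Pi_{n,j_a}$ with $\sum_aj_a=r$ and $\operatorname{gap}(x)\ge\delta$. By (5.3) and Steps 1–3, it suffices to prove that $M_n(1/(2w))$ converges to a finite limit given by (2.3).

Donsker's theorem and summation by parts give $X_n\Rightarrow X$ in the uniform topology on $\{\operatorname{gap}\ge\delta\}$. This field is independent of the point processes. Proposition 5.6 and (5.4) therefore give $M_n(\delta)\Rightarrow M_\infty(\delta)$ for each small fixed $\delta$. Here $M_\infty(\delta)$ is the supremum in (2.3) restricted to $\operatorname{gap}\ge\delta$, and it is finite.

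It remains to remove this restriction. Apply (5.2) with $h=2^{-k}n$ for each $k$, and use (5.4). With probability tending to one as $B\to\infty$, uniformly for large $n$, all points have height at most $B$ and
$$X_n(x)\le\bar y(x):=B+C\log\{1/\operatorname{gap}(x)\}\qquad\text{for all }x.$$
On this event, a tuple with total at least $-B$ has all its heights above $-qB-\bar y(x)$. The variable $X_n(x)$ has a gamma law of shape $q(d+1)/2$. Summing over integer parts as in Step 3, the expected number of such tuples with $1/(2w)\le\operatorname{gap}<\delta$ is at most
$$C_B\int_{\operatorname{gap}(x)<2\delta}\bar y(x)^C\,dx .$$
This tends to zero with $\delta$.

Since $M_n(\delta_0)$ is tight for a small fixed $\delta_0$, we conclude that
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P\big(M_n(1/(2w))\ne M_n(\delta)\big)=0 .$$
Hence $M_n(1/(2w))$ is tight and converges in law to the increasing limit of $M_\infty(\delta)$ as $\delta\downarrow0$. That limit is (2.3), and tightness shows that it is finite. ∎

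## 6. Proof of Theorem 3.1

### 6.1 Groundwork

Take $\sigma=1$ and put $\gamma=2\rho/(2\rho+1)$. Write $f_0$ as a polynomial plus truncated powers, and replace each $x_a$ by $\lfloor nx_a\rfloor/n$. The resulting vector $\theta^*$ is within $O(1)$ of the true mean. The two Gaussian laws are mutually contiguous, so we may assume $Y=\theta^*+\varepsilon$. In particular, $\mathrm{RSS}_{m_0}\le\|\varepsilon\|^2$.

Let $Q_K=Q(S_K+\mathbb R\theta^*)$. For $\theta\in S_K$, Cauchy–Schwarz gives
$$\|Y-\theta\|^2-\|\varepsilon\|^2\ge\max\{-2Q_K,\ \tfrac12\|\theta-\theta^*\|^2-4Q_K\}.\tag{6.1}$$

Cut the design into segments at the knots of $\theta^*$. If a segment contains a knot of $K$ within distance $d$ of an end, move that end inward to the knot. The remaining interior knots are admissible for the shortened segment. There are boundedly many possible shortened segments, and the omitted coordinates have total square $O_P(1)$.

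Thus $Q_K$ is at most $O_P(1)$ plus the sum of the spline scores on the shortened segments. Apply Lemma 5.3 on each of them, and sum the failure probabilities over the number of knots. With high probability, for all $K$,
$$Q_K\le|K|\ell/k_0+C(|K|+1)\log\ell .\tag{6.2}$$

### 6.2 Main proof

*Localization.* Put $\Delta=n^\gamma\ell^3$. Near $x_a$, the signal is a polynomial plus $1+o(1)$ times a nonzero multiple of $(x-x_a)_+^{\rho_a}$. If $K$ has no knot within $\Delta$ of $nx_a$, rescaling this window gives
$$\operatorname{dist}^2(\theta^*,S_K)\ge C^{-1}\Delta(\Delta/n)^{2\rho_a}\ge C^{-1}\ell^3 .$$
For $|K|\le\ell$, (6.1) and (6.2) show that such a set has residual sum of squares at least $\|\varepsilon\|^2+C^{-1}\ell^3$. It cannot be selected. In particular, $\widehat m\ge m_0$ with high probability for every $c>0$.

*Consistency.* For the other sets with $|K|\le\ell$, mark one knot within $\Delta$ of each true knot. Each segment contains at most two marked knots. Its selected runs are of three kinds:

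- A run with no marked knot has $O(n)$ possible labels and uses $k_0$ unmarked knots.
- A run with one marked knot has $O(\Delta)$ possible labels and uses $k_0-1$ unmarked knots.
- A run with two marked knots has diameter of order $n$, and so has $O(1)$ possible labels.

Note that $c_*/2=\max\{1/k_0,\gamma/(k_0-1)\}$. For a segment with $j$ unmarked knots, the logarithm of the number of label sequences is therefore at most $c_*j\ell/2+C(j+1)\log\ell$.

Lemma 5.3 and (6.1) now give, with high probability and for all $m_0\le m\le\ell$,
$$\mathrm{RSS}_m\ge\|\varepsilon\|^2-c_*(m-m_0)\ell-C(m-m_0+1)\log\ell .\tag{6.3}$$
If $c>c_*$, this excludes $m_0<\widehat m\le\ell$. Larger values are excluded by (6.1) and (6.2), because $c>2/k_0$.

*Inconsistency.* Use runs whose knots are spaced exactly $d+1$ apart. There are order $n$ disjoint windows, away from the true knots, in which such a run can be added. Each supports a unit vector of its space $B_K$, and the inner products of these vectors with the noise are independent standard normals. Hence
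$$\mathrm{RSS}_{m_0+k_0}\le\|\varepsilon\|^2-(2-o_P(1))\ell .\tag{6.4}$$

Suppose next that $\rho\ge1$, and choose a true knot with $\rho_a=\rho$. Replace it by a run in one of order $n^\gamma$ disjoint windows within distance $n^\gamma$ of it.

The map from the $k_0\mu$ jump coefficients of this run to the difference of the two outer polynomials has a kernel of dimension $D_0$. It is therefore onto. We can thus extend the two true polynomial pieces to the window and join them across it. By translation invariance, the error in the window is bounded by a constant times the difference of the two polynomials there.

The resulting squared bias is $O(n^\gamma n^{2\rho(\gamma-1)})=O(1)$. Add the best multiple of the unit vector supported in the window. All cross terms are $O_P(\sqrt\ell)$, uniformly over the windows, so
$$\mathrm{RSS}_{m_0+k_0-1}\le\|\varepsilon\|^2-(2\gamma-o_P(1))\ell .\tag{6.5}$$

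If $c<c_*$, compare (6.4) or (6.5) with (6.3) at $m=m_0$. With high probability, $m_0$ does not minimize the criterion. Together with localization, this gives $\widehat m>m_0$. ∎

## Appendix A. Proofs for technical results in Section 5

### A.1 Proof of Lemma 5.1

For the norm of $L^2(\mathbb R)$, the equivalence in part 1 is de Boor's stability theorem, whose constants depend only on $d$; see [DL93, Chapter 5]. On an integer interval of length at least $d+1$, the discrete and continuous norms of a polynomial of degree $d$ are uniformly equivalent. Indeed, the rescaled Gram matrices are positive definite and have a positive definite limit; compare [SHH20, Appendix E]. The second assertion follows because at most $d+1$ B-splines are nonzero at any point.

For part 2, let $(s_i)$ be the knot sequence with multiplicities. The Hermite–Genocchi formula gives
$$N_i=F_{i+1}-F_i,\qquad F_i(x)=\mathbb P(\omega_0s_i+\dots+\omega_ds_{i+d}\ge x),$$
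with $\omega$ uniform on the simplex. If $g=s_{i+d}-s_i>0$, the random variable in this formula has density at most $d/g$.

If its knots move by at most an integer $\delta$, the new function $\tilde F_i$ satisfies $F_i(x+\delta)\le\tilde F_i(x)\le F_i(x-\delta)$. Consequently,
$$\sum_x|F_i(x)-\tilde F_i(x)|\le2\delta,\qquad\sup_x|F_i(x)-\tilde F_i(x)|\le1\wedge\frac{d\delta}g,\tag{A.1}$$
where the last bound is read as $1$ when $g=0$. If the largest displacement occurs at a point $t_l$ of multiplicity at most $d$, then $g\ge g_l$.

This bounds $\|N_i-\tilde N_i\|^2/|N_i|$ by the expression in the lemma. At most $2(d+1)$ of these differences are nonzero at any point. By part 1, every unit vector of $V$ is therefore within the asserted distance of $V'$. The dimensions are equal, so the same bound holds for the projections.

For part 3, the B-splines whose knots all belong to $K'$ span $B_{K'}$. The set $K'$ occupies at least $d+2$ entries of the knot sequence. Any other B-spline uses at most $d+1$ of these entries, and its remaining entries lie on one side of $K'$.

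Moving the entries from $K'$ to $\tau$ maps these other B-splines bijectively onto the basis of $V'$. Each affected B-spline has support length at least $(w-1)R$. By (A.1), its relative change in norm is $O(w^{-1/2})$. By part 1, $\|P_{B_{K'}}P_{V'}\|=O(w^{-1/2})$ as well. Hence $\|P_V-P_{B_{K'}}-P_{V'}\|=O(w^{-1/2})$. ∎

### A.2 Proof of Lemma 5.2

We may assume that $u$ is large. Fix a space $V$ in the cell. Each $V_t$ is the graph of a linear map $A_t:V\to V^\perp$, and these maps satisfy the same increment bound as the projections. Therefore
$$\max_t\|P_{V_t}\varepsilon\|\le\|P_V\varepsilon\|+R/u,\qquad R=u\max_t\|A_t^*\varepsilon\| .\tag{A.2}$$
The variable $R$ is independent of $P_V\varepsilon$. Dudley's entropy bound and Gaussian concentration show that its sub-Gaussian norm is bounded. For every $a\ge0$,
$$\mathbb P(\|P_V\varepsilon\|>u-a/u)\le Cu^{D-2}e^{-u^2/2}e^{2a}.$$
For $a\le u^2/2$ this is the chi-square tail bound, and for larger $a$ it is trivial. Averaging over $R$ proves (5.1).

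For (5.2), put $u^2=2y$. Every B-spline involves a break, since there are fewer than $k_0$ knots. Confine each movable break to a dyadic interval of length comparable to $1\vee(h/u^2)$. Confine a knot at distance $h'$ from its nearest break to one of length comparable to $1\vee(h'/u^2)$.

An interval of length one fixes its integer point. So part 2 of Lemma 5.1 shows that these families are cells. There are $O(u^2n/h)$ choices for each movable break. Given the breaks and the dyadic orders, there are $O(u^2)$ choices for each knot. Now apply (5.1). ∎

### A.3 Proof of Lemma 5.3

For $t\in K$, let $h(t)$ be the minimum of $t$, $n-t$ and the diameters of the runs containing $t$. Every B-spline of $S_K$ involving $t$ has support length at least $h(t)$.

For each knot, record the dyadic order of $h(t)$ and the dyadic interval of length comparable to $1\vee\ell^{-4}h(t)$ that contains it. If $K$ and $K'$ have the same record, then $\|P_{S_K}-P_{S_{K'}}\|\le C\ell^{-2}$ by Lemma 5.1.

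Every run meets a selected run of no larger diameter. So $t$ lies within $Ch(t)$ either of an endpoint or of the label of a selected run that meets a run containing $t$. There are at most $2^m$ choices for the indices of the selected runs. Given these and the labels, each knot has at most $C\ell^5$ possible records. Hence the family has at most $M\ell^{Cm}$ records.

Choose one set for each record. For a $D$-dimensional space, $\mathbb Ee^{(1-1/\ell)Q}=\ell^{D/2}$. We may assume $\log M\le m\ell$, since there are at most $n^m$ sets. Markov's inequality and a union bound give the claim for the chosen sets, with half the stated probability.

Finally,
$$|Q(S_K)-Q(S_{K'})|\le\|P_{S_K}-P_{S_{K'}}\|\,Q(S_K+S_{K'}).$$
A union bound over at most $n^{2m}$ pairs gives $Q(S_K+S_{K'})\le C(m+1)\ell$, outside probability $n^{-m-1}$. This extends the claim to the whole family. ∎

### A.4 Proof of Lemma 5.4

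There are fewer than $2k_0$ knots, so every run meets the core. Every B-spline involving $t_i$ therefore has support length at least $h_i$.

Let $t_{i^*}$ be the nearest other knot, with ties broken to the left, and let $g_i=|t_i-t_{i^*}|$. Then $g_i\le2h_i$, $g_{i^*}\le g_i$ and $h_{i^*}\le3h_i$. Let $\delta_i$ be the largest power of two not exceeding
$$\max\{1,\ h_i/u^2,\ \sqrt{g_ih_i}/u\},$$
where the third entry is omitted if $\nu=2$. In particular, $\delta_{i^*}\le C\delta_i$.

Fix the indices of the core, the map $i\mapsto i^*$ and all the $\delta_i$. The number of choices is at most $C\log^{k_0}(2+H/u^\nu)\log^ju$. Confining each $t_i$ to a dyadic interval of length $\delta_i$ then defines a cell, by part 2 of Lemma 5.1. It remains to count these intervals.

First choose the dyadic interval of length $H$ in which the core starts, in at most $Cb'/H$ ways. Each knot then has at most $Ch_i/\delta_i$ choices. For $\nu=2$ this is at most $C(h_i\wedge u^2)$, which proves the claim.

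Let $\nu=1$. Once the interval of $t_{i^*}$ is known, the number of choices for $t_i$ is also at most
$$C(1+g_i/\delta_i)\le Cu^2\delta_i/h_i .$$
The smaller of these two bounds is at most $Cu$.

The only cycles of $i\mapsto i^*$ are pairs of mutual nearest neighbors. In such a pair the values of $h_i$ are comparable, and so are those of $\delta_i$. Using one bound for each member gives at most $Cu^2$ choices for the pair. Choose the pairs first, and choose every other knot after its nearest neighbor. This gives at most $Cu^{k_0+j}$ choices.

If $H<u$, begin instead by choosing the core exactly, in at most $CH^{k_0}$ ways. The same procedure leaves at most $Cu^j$ choices for the other knots. ∎

## Appendix B. Proof of Proposition 4.1

Write $y=u^2/2$.

*Step 1: upper bounds.* Apply Lemma 5.4 with $j=0$, use (5.1), and sum over dyadic $H$. Since $k_0\ge2$, the number of cells is at most $Cbu^{\nu(k_0-1)}$. This proves the bound for $G_\tau$.

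The same sum shows that cores of diameter above $Bu^\nu$ contribute a fraction of this bound that vanishes as $B\to\infty$. Among the other cores, at most $C_B\eta bu^{\nu(k_0-1)}$ have a gap below $\eta u^\nu$. Thus the cores with some gap outside $[\eta u^\nu,u^\nu/\eta]$ contribute at most
$$o_\eta(1)\,b\,y^{\beta-1}e^{-y},\tag{B.1}$$
where $o_\eta(1)\to0$ as $\eta\to0$.

For satellites, part 1 of Lemma 5.1 gives $G_{\tau,\iota}\simeq\max_{t\in\iota}Q(U_{\tau,t})$. We may therefore work with the unmodified noise. By part 2,
$$\|P_{U_{0,h}}-P_{U_{0,h'}}\|\le C|\log(h/h')|^{1/\nu}.\tag{B.2}$$
A slot thus splits into $O(u^\nu\ell/T)$ cells, and (5.1) gives the second bound. Negative slots are treated in the same way throughout.

*Step 2: a conditional limit.* We treat two cases together, as $u\to\infty$.

- In the core case, $V=B_K$, $h=u^\nu$ and, after translation, $K/h\to s$ with distinct coordinates.
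- In the satellite case, $V=U_{0,h}$, $h/u^\nu\to\infty$ and the single knot is $s=1$. The limit space is $\mathcal U=\operatorname{span}\{(1-x)^l:d_0<l\le d\}\subset L^2(0,1)$. We define $\psi$, $\zeta_f$ and $\pi_\eta$ as in (4.1), with one knot.

Let $v\in V$ be unit vectors whose rescalings $\sqrt h\,v(h\,\cdot)$ converge to a spline $f$ with all $[f]_i\ne0$. This last condition holds for almost every direction, because lowering one multiplicity lowers the dimension by one.

Let $V_z$ be the space with knots displaced by $hu^{-\nu}z$, and put $e_z=u(I-P_{V_z})v$. Conditionally on $P_V\varepsilon=uv$, with $\varepsilon^\perp=(I-P_V)\varepsilon$,
$$Q(V_z)-Q(V)=-\langle e_z,\varepsilon^\perp\rangle-\tfrac12\|e_z\|^2+\tfrac12\|P_{V_z}\varepsilon^\perp\|^2.\tag{B.3}$$

We claim that, for some $c_f>0$ and all large $u$,
$$\|e_z\|^2\ge c_f\big(|z|^{2/\nu}\wedge u^2\big).\tag{B.4}$$
It suffices to consider sequences of competitors with $\delta=\operatorname{dist}(v,V_z)\to0$. Work in rescaled coordinates. A knot of the competitor must approach each $s_i$, since $f$ is not a polynomial near $s_i$. This accounts for all its knots. By norm equivalence on fixed subintervals, the polynomial pieces of the best approximation are within $C\delta$ of those of $v$.

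If $d_0\ge0$, consider the derivative of order $d_0$ of the difference of two adjacent pieces. For $v$ it has a simple zero at the knot, and for the approximation it vanishes at the displaced knot. The displacement is therefore at most $C\delta$. If $d_0=-1$, the two functions differ by an amount bounded away from zero between the two knots, so the displacement is at most $C\delta^2$. This proves (B.4).

By (B.3), the conditional probability that $Q(V_z)\ge Q(V)$ is at most $Ce^{-\|e_z\|^2/C}$. On a lattice containing $u^{O(1)}$ competitors, (B.4) therefore allows us to discard those with large $|z|$.

For bounded $z$, let $v_z\in V_z$ have the same B-spline coefficients as $v$. By (A.1), $u\|v_z-v\|=O(1)$ and $\|P_{V_z}-P_V\|=O(1/u)$. So the last term of (B.3) is $o_P(1)$, and
$$e_z=-u(I-P_V)(v_z-v)+o(1).$$

If $d_0=-1$, the vector $u(v_z-v)$ equals, up to $o(1)$ in norm, $\mp uh^{-1/2}[f]_i$ on the $hu^{-2}|z_i|$ sites passed by the $i$th knot, and zero elsewhere.

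If $d_0\ge0$, its rescaling converges to $\sum_iz_i\,\partial f/\partial s_i$, boundedly and uniformly away from the knots. The component of this function orthogonal to the limit space is $-\sum_iz_i[f]_i\psi_i$.

In both cases, (B.3) converges in finite-dimensional distributions to $\zeta_f(z)-\frac12\operatorname{Var}\zeta_f(z)$. The conditional probability that $V$ beats its competitors on a lattice of mesh $\eta$, either strictly or weakly, thus tends to $\pi_\eta(f)$. The conclusion is unchanged if we condition on $P_V\varepsilon=u'v$ with $u'/u\to1$.

*Step 3: cores.* Decompose $\{G_\tau>y\}$ according to the maximizing core. There are $u^{O(1)}$ cores, because $y$ is of order $\ell$. Those near an end of the block form a vanishing proportion.

Given $Q(B_K)>y$, the direction of $P_{B_K}\varepsilon$ is uniform and its length is $u+o_P(1)$. Apply Step 2 and bounded convergence to the cores whose rescaled gaps lie in a compact subset of $(0,\infty)^{k_0-1}$. Then use (B.1) to remove this restriction. We obtain
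$$\mathbb P(G_\tau>y)\sim b\,u^{\nu(k_0-1)}\varphi_{D_0/2}(y)\int\mathbb E\pi_1(f_s)\,ds=b\,\mathcal H\,y^{\beta-1}e^{-y}.$$

The integral is finite by Step 1. It is positive because $\pi_1(f)>0$ whenever all $[f]_i\ne0$. For $d_0\ge0$, $\pi_1(f)$ is the Gaussian measure of the Voronoi cell of a lattice of full rank. For $d_0=-1$, it is the probability that finitely many independent random walks with negative drift stay negative.

*Step 4: satellites.* Restrict first to the grid $h_k=\lceil\exp(k\eta u^{-\nu})\rceil$ within the slot. Step 2 handles competitors whose distance is within a constant factor of $h$.

If that factor is large enough, part 1 of Lemma 5.1 shows that each other competitor wins with conditional probability at most $Ce^{-0.9y}$. There are $O(\sqrt\ell\,u^2/\eta)$ of them, and $\sqrt\ell\le e^{2y/3}$. They can therefore be ignored. The probability that the grid maximum exceeds $y$ is asymptotic to
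$$\frac\ell T\,u^\nu\varphi_{\mu/2}(y)\,\frac{\mathbb E\pi_\eta(f)}\eta,\tag{B.5}$$
where $f$ is uniform on the unit sphere of $\mathcal U$.

Between adjacent grid points, (B.2) gives (A.2) with $\eta^{1/2}R$ in place of $R$. Consider the event that the norm exceeds $u$ somewhere in such an interval while its value at the grid point is below $u-\eta^{1/4}/u$. Its probability is at most
$$Cu^{\mu-2}e^{-y}\,\mathbb E\big[e^{2R};R>\eta^{-1/4}\big],$$
and the expectation is $o(\eta)$. Lowering the level from $u$ to $u-\eta^{1/4}/u$ multiplies (B.5) by $e^{\eta^{1/4}}+o(1)$. So the asymptotic for the whole slot is obtained by letting $\eta\to0$ in (B.5).

Suppose $d_0=-1$. Spitzer's formula and its small-drift limit [Sie85] give
$$\pi_\eta(f)=\exp\Big\{-2\sum_{k\ge1}k^{-1}\mathbb P\big(\varepsilon_1>|[f]|\sqrt{\eta k}/2\big)\Big\}\sim\eta[f]^2/2 .$$
In the Legendre basis, evaluation at $1$ has squared norm $(d+1)^2$. Hence $\mathbb E[f]^2=(d+1)^2/\mu$, and (B.5) becomes $\frac12(d+1)^2(\ell/T)\varphi_\alpha(y)$.

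Suppose $d_0\ge0$. Then
$$\pi_\eta(f)=\mathbb P\big(|\varepsilon_1|<\eta|[f]|\,\|\psi\|/2\big)\sim\eta|[f]|\,\|\psi\|/\sqrt{2\pi}.$$
By the Cauchy determinant formula, the distance in $L^2(0,1)$ from $x^a$ to the span of $x^{a+1},\dots,x^d$ is
$$\lambda_a=\frac{(d-a)!\,(2a+1)!}{\sqrt{2a+1}\,(d+a+1)!}.$$
Thus $\|\psi\|=\lambda_{d_0}/d_0!$, and the functional $f\mapsto[f]$ has norm $(d_0+1)!/\lambda_{d_0+1}$. The product of these two numbers is $\pi\kappa$.

A coordinate of a uniform unit vector in $\mathbb R^\mu$ has mean absolute value $\Gamma(\mu/2)/\{\sqrt\pi\,\Gamma((\mu+1)/2)\}$. Substituting in (B.5) gives $\kappa(\ell/T)\varphi_\alpha(y)$. ∎
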